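\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Semi-supervised Inference Without an Outcome Model:\\
The Best Deterministic Treatment Rule Is\\ Nearly as Hard to Evaluate as to Learn}
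\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised (SS) causal inference, a large unlabeled sample reveals the joint law of the treatment and the covariates. Average and quantile treatment effects can then be estimated at the root-$n$ rate from $n$ labeled observations, with no model for the outcome. We determine how far this robustness extends for two nonlinear estimands: (a) the \emph{optimal mean} and (b) the \emph{optimal quantile} of the outcome over a class of treatment rules. We assume unconfoundedness, overlap, bounded outcomes and a known law of the treatment and covariates, and for (b), outcome densities bounded below. For \emph{every} class of deterministic rules and \emph{every} covariate distribution, we express the minimax risk through the metric entropy of the class, up to a factor $n^{o(1)}$. To within this factor, nothing improves on learning a nearly optimal rule and reporting its value. For a fixed class, the rate $n^{-1/2+o(1)}$ is attainable if and only if the $L_2$ entropy at scale $\varepsilon$ is at most $\varepsilon^{-2-o(1)}$. The lower bound holds even when the class contains a globally optimal rule. It rests on a moment-matching theorem that requires no product structure, only a large family of nearby distributions. For the optimal mean over randomized rules, the lower bound holds with the square root of the entropy, and an example shows that this power cannot be raised.
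\end{abstract}

\section{Introduction}\label{sec:intro}

Semi-supervised (SS) settings arise when outcomes are expensive while treatments and covariates are recorded routinely, as in health records and genetic studies. \citet{CD22} showed that unlabeled data have a special benefit for causal inference. If they determine the propensity score accurately enough, the average and quantile treatment effects admit root-$n$ inference however badly the outcome model is misspecified. Those authors presented the two estimands as prototypes of a general framework, and sketched an extension to estimating equations that form a Donsker class.

This raises the question of where the framework ends. A Donsker condition lets one estimate a whole family of means at once, which seems far more than a single number should require. Indeed, when the covariate distribution is known, some nonlinear summaries of a $p$-dimensional regression can be estimated from about $p^{1/2}$ labels \citep{KV18}. Under a linear outcome model with Gaussian covariates, these include the value of the best treatment rule \citep{KBV20}. One might hope to have both benefits of unlabeled data together, and so measure what personalized treatment could achieve without an outcome model and long before a good rule can be learned. We show that, in the minimax sense, this is impossible for every class of deterministic rules, apart from a subpolynomial factor.

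\subsection{Problem setup}\label{sec:setup}

Let $T\in\{0,1\}$ be a treatment, $\X\in\mathbb{R}^p$ the covariates, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y:=Y(T)$. The labeled data $\cL$ consist of $n$ independent copies of $(Y,T,\X)$. The unlabeled data $\cU$ consist of $N$ further independent copies of $(T,\X)$. Write $\pi_t(\X):=\P(T=t\mid\X)$.

\begin{assumption}\label{ass:basic}
The treatment is independent of $\{Y(0),Y(1)\}$ given $\X$. For $t=0,1$, we have $|Y(t)|\le1$ and $\pi_t(\X)\ge c_0$ for some constant $c_0>0$.
\end{assumption}

\paragraph{Causal parameters of interest.}
A \emph{rule} is a measurable map $d:\mathbb{R}^p\to[0,1]$ giving the probability of treatment. It is \emph{deterministic} if it takes values in $\{0,1\}$. Let $\cD$ be a nonempty countable class of rules, deterministic except in Section~\ref{sec:random}. Countability only avoids measurability questions, since any class may be replaced by an $L_2$-dense subset. We study the \emph{optimal mean}
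\[
\mu^*:=\sup_{d\in\cD}\mu(d),\qquad \mu(d):=\E[d(\X)Y(1)+\{1-d(\X)\}Y(0)],
\]
and the \emph{optimal quantile} $\theta^*:=\sup_{d\in\cD}\theta(d)$, where $\theta(d)$ is the $\tau$-quantile of $Y\{d(\X)\}$ for a fixed $\tau\in(0,1)$. For $\cD=\{1\}$, these are the two basic targets of \citet{CD22}. In general, $\mu^*-\E\{Y(0)\}$ is the largest total treatment effect in any subgroup from $\cD$.

\paragraph{The model.}
Fix any law of $(T,\X)$. Let $\cP$ contain all distributions that have this marginal and satisfy Assumption~\ref{ass:basic}, so that the outcome model is otherwise unrestricted. In the \emph{ideal} SS setting, $N=\infty$ and the marginal is known. The minimax risk and minimax regret in that setting are
\[
R_n:=\inf_{\hat\mu}\sup_{\P\in\cP}\E|\hat\mu-\mu^*|,\qquad
G_n:=\inf_{\hat d}\sup_{\P\in\cP}\E\{\mu^*-\mu(\hat d)\},
\]
where $\hat d$ takes values in $\cD$ and procedures may be randomized. A lower bound for the ideal setting holds for every finite $N$, since $\cU$ can be simulated. Our theorems are nonasymptotic, so $p$, $\cD$ and the marginal may all change with $n$.

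\subsection{Related literature}

\paragraph{SS inference.}
\citet{ZBC19} studied SS estimation of a mean, and \citet{CD22} studied treatment effects. \citet{MWB22} gave nonasymptotic efficiency bounds when the propensity score is known, and \citet{GYCF26} sharpened the bias bounds available with general nuisance classes. These works concern linear functionals or parameters defined by finitely many estimating equations.

\paragraph{Optimal treatment rules.}
\citet{KT18} and \citet{AW21} bounded the regret in terms of the VC dimension, with lower bounds at a least favorable covariate distribution. Learning over a net for a known covariate distribution goes back to \citet{BI91}. Quantile-optimal rules were studied by \citet{WZSS18}. For the optimal mean, \citet{LV16} developed inference under rate conditions on an estimated rule, and \citet{HP12} showed that nondifferentiability rules out regular estimators. Neither nonregularity nor a regret bound determines the rate at which $\mu^*$ can be estimated.

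\paragraph{Estimation versus learning.}
The closest lower bounds use moment matching. They cover $L_1$ norms and distances \citep{LNS99,CL11,JHW18} and particular integral probability metrics \citep{Liang19,NR22}. \citet{BFH21} obtained related bounds for testing classes of sets under a least favorable distribution. These arguments perturb many disjoint cells, on which the class must realize a rich set of patterns. An arbitrary class under a given distribution need not offer such cells. For a fixed distribution and an arbitrary class, \citet{KL18} related agnostic learning to distinguishing predictable labels from random ones, with a polynomial loss in sample size. We know of no earlier result that identifies the exponent of $R_n$ for arbitrary $\cD$ and $\P_\X$.

\subsection{Our contributions}

All statements about treatment rules below are under Assumption~\ref{ass:basic}, in the ideal SS setting.

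\begin{enumerate}[(I)]
\item For every deterministic class, we determine $R_n$ up to a factor $\exp\{C(\log n\log\log n)^{1/2}\}$, and show that it equals $n^{-1/2}+G_n$ up to such a factor (Theorem~\ref{th:lower} and Corollary~\ref{cor:rate}). For a fixed class, root-$n$ estimation is possible when the entropy exponent is below $2$ and impossible when it is above $2$. The same risk bounds hold for $\theta^*$ when outcome densities are bounded below (Theorem~\ref{th:quantile}).

\item We prove a moment-matching theorem for any large finite family of nearby densities that are bounded above and below (Theorem~\ref{th:pool}). Like Fano's inequality, it uses only the cardinality and the radius of the family. Unlike Fano's inequality, it produces two indistinguishable mixtures, and so applies to a scalar estimand.

\item Determinism is essential in (I). For randomized rules, the lower bound for $\mu^*$ holds with the entropy replaced by its square root, and with no larger power (Theorem~\ref{th:random}).
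\end{enumerate}

The upper bounds use standard arguments, and the novelty lies in the lower bounds. We do not remove the subpolynomial factor, so exact root-$n$ estimability at entropy exponent $2$ is left open.

\subsection{Organization of the article}

Sections~\ref{sec:mean} and~\ref{sec:quantile} treat the optimal mean and the optimal quantile. Section~\ref{sec:classes} considers particular classes and randomized rules, and Section~\ref{sec:discussion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{SS estimation for the optimal mean}\label{sec:mean}

\subsection*{Notations}

The letters $c$ and $C$ denote positive constants that may change between occurrences and are universal unless stated otherwise. We write $\E_n$ and $\E_N$ for averages over $\cL$ and $\cU$, and $I(\cdot)$ for the indicator function. Distances between rules are measured in $L_2(\P_\X)$, so that $\|d-d'\|^2=\P\{d(\X)\ne d'(\X)\}$ for deterministic rules. A set is $\varepsilon$-separated if all its pairwise distances exceed $\varepsilon$. The \emph{entropy} $H(\varepsilon)\in[0,\infty]$ is the logarithm of the largest size of an $\varepsilon$-separated subset of $\cD$. Define
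\begin{equation}\label{eq:rho}
\rho_n:=\max\Big[\,n^{-1/2},\ \sup_{0<\varepsilon\le1}\min\big\{\varepsilon^2,\ \varepsilon\{H(\varepsilon)/n\}^{1/2}\big\}\Big].
\end{equation}
For an integer $L\ge2$, let $\rho_{n,L}$ be the same expression with $H(\varepsilon)^{1-1/L}$ in place of $H(\varepsilon)$. Finally, set
\[
\bar\rho_n:=\rho_n+\sum_{j\ge1:\ 4^{-j}>\rho_n}2^{-j}\{H(2^{-j})/n\}^{1/2}.
\]
Each summand is at most $\rho_n$, and hence $\bar\rho_n\le C\rho_n\log(en)$.

\subsection{A family of SS estimators}\label{sec:upper}

We use $\cU$ both to estimate the propensity score and to discard redundant rules. For $\lambda>0$, let $\cN$ be a maximal subset of $\cD$ whose distinct members satisfy $\E_N\{(d-d')^2\}>\lambda$. Given estimators $\hat\pi_t$ based on $\cU$, define
\[
\hat\mu(d):=\E_n[I\{T=d(\X)\}Y/\hat\pi_T(\X)],\qquad
\hat d\in\arg\max_{d\in\cN}\hat\mu(d),\qquad \hat\mu_{\rm SS}:=\hat\mu(\hat d).
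\]
The errors due to a finite $N$ are
\[
s_N:=\max_{t}\|1/\hat\pi_t-1/\pi_t\|,\qquad
\Delta_N:=\sup_{d,d'\in\cD}\big|\E_N\{(d-d')^2\}-\|d-d'\|^2\big|.
\]
In the ideal setting we use the true marginal, and both errors vanish.

\begin{theorem}[Upper bound]\label{th:upper}
Suppose that Assumption~\ref{ass:basic} holds, $\cD$ is deterministic and $\lambda\ge16\rho_n$. On the event that $\Delta_N\le\lambda/2$ and $\hat\pi_0,\hat\pi_1\ge c_0/2$, the set $\cN$ is finite and
\[
\E\big\{|\hat\mu_{\rm SS}-\mu^*|+\mu^*-\mu(\hat d)\mid\cU\big\}\le C(\bar\rho_n+\lambda+s_N),
\]
where $C$ depends only on $c_0$.
\end{theorem}

\subsection{A lower bound for every class of rules}

The estimator $\hat\mu_{\rm SS}$ finds a nearly optimal rule on the way to estimating $\mu^*$. Our main result shows that little can be saved by avoiding this step.

\begin{theorem}[Lower bound]\label{th:lower}
Suppose that Assumption~\ref{ass:basic} holds and $\cD$ is deterministic. For all $n\ge1$ and $L\ge2$, and every estimator $\hat\mu$ in the ideal SS setting, there is a $\P\in\cP$ such that
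\[
\P\big\{|\hat\mu-\mu^*|\ge(CL)^{-2L}\rho_{n,L}\big\}\ge1/4 .
\]
One can choose $\P$ so that $Y\in\{-1,1\}$, $|\E(Y\mid T,\X)|\le1/2$, and some member of $\cD$ is optimal among all measurable rules.
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:rate}
Under the conditions of Theorem~\ref{th:lower}, for $n\ge16$,
\[
\rho_n\exp\{-C(\log n\log\log n)^{1/2}\}\ \le\ R_n\ \le\ C\rho_n\log n,
\]
where $C$ depends only on $c_0$. The same bounds hold for $n^{-1/2}+G_n$.
\end{corollary}

\begin{corollary}[The boundary of root-$n$ robustness]\label{cor:boundary}
Suppose in addition that $\cD$ and the law of $(T,\X)$ do not change with $n$.
\begin{enumerate}[(i)]
\item If $\int_0^1H(\varepsilon)^{1/2}d\varepsilon<\infty$, then $R_n=O(n^{-1/2})$.
\item $R_n=n^{-1/2+o(1)}$ if and only if $H(\varepsilon)=O(\varepsilon^{-2-b})$ as $\varepsilon\to0$ for every $b>0$.
\item If $H(\varepsilon)=\varepsilon^{-\beta+o(1)}$ with $\beta\ge2$, then $R_n=n^{-2/(2+\beta)+o(1)}$.
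\end{enumerate}
\end{corollary}

\begin{remark}[Confidence intervals]
Apply Theorem~\ref{th:lower} to the midpoint of an interval with coverage $0.95$ throughout $\cP$. For some $\P\in\cP$, its length is then at least $2(CL)^{-2L}\rho_{n,L}$ with probability at least $0.2$. No amount of unlabeled data changes this.
\end{remark}

\begin{remark}[Estimating learnability]
Under the distributions in our proof, $U:=(2T-1)Y$ is independent of $T$ given $\X$, and $\{1+\mu(d)\}/2$ is the accuracy of $2d-1$ as a classifier of $U$. The theorem thus applies to binary classification under any known covariate distribution. Estimating the best accuracy in a class to within $(CL)^{-2L}\varepsilon^2$, with probability above $3/4$, requires at least $H(\varepsilon)^{1-1/L}/\varepsilon^2$ labels. Learning over an $\varepsilon$-net attains excess error $O(\varepsilon^2)$ with $O[\{1+H(\varepsilon)\}/\varepsilon^4]$ labels. The two powers of the entropy are arbitrarily close.
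\end{remark}

\subsection{Moment matching without product structure}\label{sec:pool}

Let $P_0$ be a probability measure, and let $p_s$ $(s\in\cS)$ be finitely many densities with respect to $P_0$. Given a prior $\Lambda$ on $\cS$ and weights $a=(a_1,\ldots,a_k)$ with $a_i\ge0$ and $\sum_ia_i\le1/2$, draw $s_1,\ldots,s_k$ independently from $\Lambda$. Then draw $n$ independent observations from the \emph{pooled density}
\begin{equation}\label{eq:pooled}
1+\sum_{i=1}^ka_i(p_{s_i}-1).
\end{equation}
Let $M_a^n$ be the marginal law of these observations.

\begin{theorem}[Pooling]\label{th:pool}
Suppose that $h:=\log|\cS|\ge\log16$ and $1/2\le p_s\le3/2$. Suppose also that $\int(p_s-p_*)^2dP_0\le\kappa$ for all $s$, for some density $p_*\ge1/2$ and some $\kappa>0$. Then there is a prior $\Lambda$ with $\max_s\Lambda(s)\le3/4$ and the following property. Let $L\ge2$, and let $a(u)$, $0\le u\le1$, be a continuously differentiable path of weights, of $\ell_1$-length at most one, along which $\sum_ia_i^j$ is constant for $j=1,\ldots,L-1$. Then, for every $n$,
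\[
\TV\big(M^n_{a(0)},M^n_{a(1)}\big)\le h^{1/2}\,(24Ln\kappa/h)^{L/2}.
\]
\end{theorem}

\begin{remark}[How the theorem is used]
Identifying a member of $\cS$ takes at least of order $h/\kappa$ observations. Slightly below that size, the data reveal only finitely many power sums of the weights. We let each $p_s$ favor one rule, and take one weight larger than the sum of the others. Since the rules are deterministic, the rule with that weight is optimal at every covariate value. The prior mean of $\mu^*$ is then an affine function of the largest weight, which the power sums do not determine.
\end{remark}

\begin{remark}[Ingredients of the proof]
The prior maximizes its entropy minus twice the mutual information with a larger Poisson sample. Second-order optimality bounds a maximal correlation, a link that comes from the study of data processing inequalities \citep{AG76,AGKN13}. This yields a Poincar\'e inequality for the mixture. We then adapt the construction of Stein kernels from a Poincar\'e inequality \citep{CFP19,Fathi21} to Poisson samples. Matching power sums by shifting a polynomial is a classical device; see \citet{KV17} for a related use of matched moments.
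\end{remark}

\section{SS estimation for the optimal quantile}\label{sec:quantile}

Quantiles need a density condition even when $\cD$ is a singleton. Fix $c_1\in(0,1/4]$. Let $\cQ$ contain those $\P\in\cP$ under which $Y\{d(\X)\}$ has a density of at least $c_1$ on $[-1,1]$ for every $d\in\cD$. With $\cN$ and $\hat\pi_t$ as in Section~\ref{sec:upper}, define
\begin{gather*}
\hat F_d(y):=\E_n[I\{T=d(\X),\,Y\le y\}/\hat\pi_T(\X)],\\
\hat\theta(d):=\min\big[1,\ \inf\{y\ge-1:\hat F_d(y)\ge\tau\}\big],\qquad
\hat\theta_{\rm SS}:=\max_{d\in\cN}\hat\theta(d).
\end{gather*}

\begin{theorem}\label{th:quantile}
Suppose that Assumption~\ref{ass:basic} holds and $\cD$ is deterministic. The following hold with $C$ depending only on $(c_0,c_1,\tau)$.
\begin{enumerate}[(i)]
\item For $\P\in\cQ$, under the conditions and on the event of Theorem~\ref{th:upper},
\[
\E(|\hat\theta_{\rm SS}-\theta^*|\mid\cU)\le C(\bar\rho_n+\lambda+s_N).
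\]
The quantile regret of the maximizing rule obeys the same bound.
\item For all $n\ge1$, $L\ge2$ and every estimator $\hat\theta$ in the ideal SS setting, some $\P\in\cQ$ satisfies
$\P\{|\hat\theta-\theta^*|\ge(CL)^{-2L}\rho_{n,L}\}\ge1/4$. Again, $\cD$ contains a globally optimal rule under this $\P$.
\end{enumerate}
Consequently, the statements about $R_n$ in Corollaries~\ref{cor:rate} and~\ref{cor:boundary} also hold for the minimax risk of $\theta^*$ over $\cQ$.
\end{theorem}

\section{Choice of the class of rules}\label{sec:classes}

\subsection{Shape-restricted and high dimensional rules}

Let $\X$ have a density bounded above and away from zero on $[0,1]^p$, with $p\ge2$ fixed. The classical entropy calculations in \citet[Chapter~8]{Dudley99} and Corollary~\ref{cor:boundary} give Table~\ref{tab:rates}. Root-$n$ estimation fails for monotone rules with three covariates, and for convex treatment regions with four.

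\begin{table}[ht]
\centering
\caption{Minimax rates $n^{-r+o(1)}$ for $\mu^*$ over $\cP$ and for $\theta^*$ over $\cQ$.}\label{tab:rates}
\medskip
\begin{tabular}{l|c|c}
\hline
Treated region & Entropy exponent $\beta$ & $r$\\
\hline
Monotone set & $2(p-1)$ & $1/p$\\
Convex set & $p-1$ & $\min\{1/2,\ 2/(p+1)\}$\\
Subgraph of an $\alpha$-H\"older function & $2(p-1)/\alpha$ & $\min\{1/2,\ \alpha/(\alpha+p-1)\}$\\
\hline
\end{tabular}
\end{table}

Next, let $\X$ be standard normal in $\mathbb{R}^p$, and consider the rules $I(v^{\rm T}\X>0)$ in which $v$ has at most $q$ nonzero entries. Put $w:=q\log(ep/q)$. The squared distance between two rules is proportional to the angle between their vectors. Standard packing bounds therefore give $H(c)\ge cw$ and $H(\varepsilon)\le Cw\log(e/\varepsilon)$. For each $L$, it follows that
\[
c_L\min\{1,(w^{1-1/L}/n)^{1/2}\}\le R_n\le C(w/n)^{1/2},
\]
with $c_L>0$ depending on $L$ and $C$ on $c_0$. Uniformly consistent estimation is thus impossible when $w\ge n^{1+b}$ for a fixed $b>0$. In particular, the $p^{1/2}$ label requirement of \citet{KBV20} depends on the linear outcome model, and is lost if only the optimal rule is assumed linear.

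\subsection{Randomized rules}\label{sec:random}

For rules with values in $[0,1]$, exactly the case $L=2$ of Theorem~\ref{th:lower} survives.

\begin{theorem}\label{th:random}
Suppose that Assumption~\ref{ass:basic} holds.
\begin{enumerate}[(i)]
\item For every class $\cD$ of possibly randomized rules, $R_n\ge c\rho_{n,2}$.
\item Let $\X$ be uniform on $\{-1,1\}^p$ and let $n=p^2$. Let $\cD$ consist of the functions $1/2+p^{-1/4}v^{\rm T}\X$ truncated to $[0,1]$, with $v$ ranging over a countable dense subset of the unit ball. For large $p$, we have $H(p^{-1/4}/4)\ge cp$, and hence $\rho_n\ge cn^{-3/8}$. Nevertheless $R_n\le Cn^{-1/2}$, where $C$ depends only on $c_0$.
\end{enumerate}
\end{theorem}

For a fixed class, part (i) shows that $R_n=O(n^{-1/2})$ forces $H(\varepsilon)=O(\varepsilon^{-4})$. Part (ii) uses the familiar quadratic U-statistic, as in \citet{KV18}.

\section{Concluding discussion}\label{sec:discussion}

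Unlabeled data free the average and quantile treatment effects from the outcome model. For the optimal mean and quantile over deterministic rules, the same freedom extends up to the entropy exponent $2$ of Donsker theory, and no further. Beyond that exponent, learning the best rule and reporting its value is minimax up to a subpolynomial factor.

Three questions remain. First, we do not know whether this factor can be made polylogarithmic. The logarithmic gains known for $L_1$ functionals \citep{CL11,JHW18} suggest that it cannot be removed altogether. Second, entropy does not determine the rate for randomized rules, and we have no replacement for it. Third, we have not characterized all nonlinear estimands. Theorem~\ref{th:pool} does not refer to any particular estimand, and may be useful for that problem.

\appendix

\section{Technical details}\label{sec:proofs}

\subsection{Preliminary lemmas}

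\begin{lemma}\label{lem:chain}
Under the conditions and on the event of Theorem~\ref{th:upper}, condition on $\cU$. Then $\cN$ is finite. For any function $B$ of $(Y,T,\X)$ with $|B|\le2/c_0$,
\[
\E\max_{d\in\cN}\sup_y\big|(\E_n-\E)[B\,I\{T=d(\X),Y\le y\}]\big|\le C\bar\rho_n ,
\]
where $C$ depends only on $c_0$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\cD$ be any class of rules with $\rho_{n,L}>6n^{-1/2}$. There are $\delta\in(0,1)$, $d_0\in\cD$ and a finite $\delta$-separated set $\cS\subset\cD$ within distance $2\delta$ of $d_0$, such that $h:=\log|\cS|\ge\log16$ and
\[
\min\{\delta^2,\ \delta(h^{1-1/L}/n)^{1/2}\}\ge\rho_{n,L}/3 .
\]
\end{lemma}

\begin{lemma}\label{lem:weights}
Let $L\ge2$ and $\gamma:=(8L^2)^{-L}$. There is a smooth path $a(u)\in(0,\infty)^L$, $0\le u\le1$, of $\ell_1$-length at most one, along which $\sum_ia_i^j$ is constant for $j=1,\ldots,L-1$, and
\[
\sum_{i\le L}a_i\le\tfrac12,\qquad \sum_{i<L}a_i\le\tfrac18,\qquad a_L\ge\tfrac13,\qquad a_L(1)-a_L(0)\ge\gamma .
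\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:chain}}

If $\rho_n=1$, then $\cN$ is a singleton and the claim is trivial. Otherwise, let $J\ge0$ be the largest integer with $4^{-J}>\rho_n$. For $j\le J$, definition \eqref{eq:rho} gives $H_j:=H(2^{-j})\le4^jn\rho_n^2$. Distinct members of $\cN$ have squared distance greater than $\lambda/2\ge8\rho_n>4^{-J}$, so $\cN$ is finite.

Symmetrize with independent random signs $\sigma_i$. Conditionally on the data, order the observations by $Y_i$ and apply L\'evy's maximal inequality to the partial sums. The expectation in the lemma is then at most $4\,\E\max_{d\in\cN}|S(d)|$, where
\[
S(d):=n^{-1}\sum_{i=1}^n\sigma_iB_iI\{T_i=d(\X_i)\}.
\]

Let $\cN_j$ be a maximal $2^{-j}$-separated subset of $\cN$. Then $\cN_0$ is a singleton, which contributes at most $Cn^{-1/2}$, and $\cN_J=\cN$. Each $d\in\cN_j$ has a parent $d'\in\cN_{j-1}$ within distance $2^{1-j}$. The summands in $S(d)-S(d')$ are bounded by $C$ and have variance at most $C4^{-j}$. By Bernstein's maximal inequality, the largest increment at level $j$ has expectation at most
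\[
C\big[2^{-j}\{(1+H_j)/n\}^{1/2}+(1+H_j)/n\big].
\]
Sum over $j\le J$, using $\sum_{j\le J}H_j/n\le C4^J\rho_n^2\le C\rho_n$ and $J\le C\log(en)$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Choose $\varepsilon$ and a finite $\varepsilon$-separated set $S_0\subset\cD$ such that, with $H:=\log|S_0|$,
\[
\min\{\varepsilon^2,\varepsilon(H^{1-1/L}/n)^{1/2}\}\ge\rho_{n,L}/2 .
\]
In particular, $\varepsilon^2H^{1-1/L}>9$. Recursively, let $S_{j+1}$ be a maximal $2^{j+1}\varepsilon$-separated subset of $S_j$. Assign each point of $S_j$ to a point of $S_{j+1}$ within distance $2^{j+1}\varepsilon$, and let $e^{h_j}$ be the size of the largest resulting cluster.

The sets $S_j$ are eventually singletons, so $H\le\sum_{j\ge0}h_j$. Hence $h_j\ge2^{-j-1}H$ for some $j$. Take $\cS$ to be the corresponding cluster, $d_0$ its center, $h=h_j$ and $\delta=2^j\varepsilon$. Since $|\cS|\ge2$, we have $\delta<1$. Moreover, $\delta\ge\varepsilon$ and $\delta^2h^{1-1/L}\ge\varepsilon^2H^{1-1/L}/2>4$. Both claims follow. \qed

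\subsection{Proof of Lemma~\ref{lem:weights}}

Put $b:=1/(4L^2)$ and $Q(x):=(x-1/3)\prod_{i=1}^{L-1}(x-ib)$. The points $x_j:=(j+1/2)b$, for $j=0,\ldots,L-1$, lie below $1/8$. At these points $Q$ alternates in sign, and
\[
|Q(x_j)|\ge(1/3-1/8)(b/2)^{L-1}>(b/2)^L=\gamma .
\]
For $0\le u\le1$, the polynomial $Q-u\gamma$ therefore has a root $a_i(u)\in(x_{i-1},x_i)$ for each $i<L$. Since $Q(1/3)=0$, it also has a root $a_L(u)\ge1/3$. These $L$ roots are simple. They are smooth and monotone in $u$, because $a_i'=\gamma/Q'(a_i)$.

Only the constant coefficient depends on $u$. By Newton's identities, the power sums of orders $1,\ldots,L-1$ are constant. At $u=0$ the first $L-1$ roots sum to less than $1/8$, so the first three inequalities hold for all $u$. Next,
\[
a_L(1)-1/3=\gamma\Big/\prod_{i<L}\{a_L(1)-ib\}\ge\gamma .
\]
Each of the first $L-1$ roots moves by at most $b/2$, and the sum of all roots is fixed. The length of the path is thus at most $Lb\le1$. \qed

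\subsection{Proof of Theorem~\ref{th:pool}}

For a bounded function $f$ of a finite point configuration $\xi$, put $\nabla_zf(\xi):=f(\xi+\delta_z)-f(\xi)$, where $\delta_z$ is a point mass. We view the iterated difference $\nabla^jf(\xi)$ as an element of $L_2(P_0^j)$. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to these spaces. If $\xi$ is a Poisson process with intensity $tP$, then
\begin{align}
\frac{d}{dt}\E f(\xi)&=\E\int\nabla_zf(\xi)\,P(dz),\label{eq:P1}\\
\var f(\xi)&\le t\,\E\int\{\nabla_zf(\xi)\}^2P(dz),\label{eq:P2}\\
\var f(\xi)&=\sum_{j\ge1}\frac{t^j}{j!}\int\{\E\nabla^jf(\xi)\}^2dP^j.\label{eq:P3}
\end{align}
The first identity follows by differentiating the Poisson series. The other two are the Poincar\'e inequality and the Fock space identity \citep[Theorems~1.2 and~1.1]{LP11}.

\paragraph{Step 1: the prior.}
Let $m:=h/(8\kappa)$. Given $s\sim\Lambda$, let $\xi$ be a Poisson process with intensity $mp_sP_0$. Write $Q_s$ for its conditional law and $M$ for its marginal law. Choose $\Lambda$ to maximize the continuous function
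\[
\Psi(\Lambda):=\Ent(\Lambda)-2\,\mathcal I(\Lambda)
\]
on the simplex, where $\Ent$ is Shannon entropy and $\mathcal I$ is the mutual information between $s$ and $\xi$.

We have $\KL(p_sP_0\,\|\,p_*P_0)\le\int(p_s-p_*)^2/p_*\,dP_0\le2\kappa$. Hence $\mathcal I\le2m\kappa=h/4$ for every prior. Comparison with the uniform prior gives $\Ent(\Lambda)\ge\Psi(\Lambda)\ge h/2$. On the other hand, $\Ent(\Lambda)\le\log2+\{1-\max_s\Lambda(s)\}h$. Since $h\ge\log16$, we obtain $\max_s\Lambda(s)\le3/4$.

\paragraph{Step 2: a Poincar\'e inequality for the mixture.}
Let $\E g(s)=0$, and put $\bar g(\xi):=\E\{g(s)\mid\xi\}$. For small $|v|$, the prior $\Lambda_v:=(1+vg)\Lambda$ has marginal $M_v=(1+v\bar g)M$. Also,
\[
\mathcal I(\Lambda_v)=\sum_s\Lambda_v(s)\KL(Q_s\|M)-\KL(M_v\|M).
\]
Thus $\Psi(\Lambda_v)$ equals $-\KL(\Lambda_v\|\Lambda)+2\KL(M_v\|M)$ plus an affine function of $v$. Its second derivative at zero is $-\E g^2+2\E\bar g^2$, and this is nonpositive at a maximum. Therefore $\E\bar g^2\le\E g^2/2$.

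For bounded $f$, take $g(s)=\E\{f(\xi)\mid s\}-\E f(\xi)$. Then
\[
\E g^2=\mathrm{cov}(\bar g,f)\le(\E g^2/2)^{1/2}(\var f)^{1/2},
\]
so $\var\{\E(f\mid s)\}\le\var(f)/2$. The law of total variance, \eqref{eq:P2} and $p_s\le3/2$ now give
\begin{equation}\label{eq:poincare}
\var f(\xi)\le2\,\E\,\var\{f(\xi)\mid s\}\le3m\,\E\|\nabla f(\xi)\|^2 .
\end{equation}

\paragraph{Step 3: an expansion with a small remainder.}
We construct random elements $A_j(\xi)\in L_2(P_0^j)$, with means $K_j:=\E A_j$. Start with $A_1:=\E(p_s\mid\xi)$, for which $\E\|A_1-K_1\|^2\le\kappa$.

Given $A_j$, let $F(\xi;z_1,\ldots,z_j)$ be bounded and measurable. Apply \eqref{eq:poincare} for each $(z_1,\ldots,z_j)$ and integrate. The Cauchy--Schwarz inequality gives
\[
|\E\langle A_j-K_j,F\rangle|\le\big(3m\,\E\|A_j-K_j\|^2\big)^{1/2}\big(\E\|\nabla F\|^2\big)^{1/2}.
\]
Hence $\nabla F\mapsto\E\langle A_j-K_j,F\rangle$ is a well-defined bounded linear functional on a subspace of $L_2(M\otimes P_0^{j+1})$. By the Riesz representation theorem, there is an $A_{j+1}$ such that, for all such $F$,
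\[
\E\langle A_j,F\rangle=\langle K_j,\E F\rangle+\E\langle A_{j+1},\nabla F\rangle,\qquad
\E\|A_{j+1}\|^2\le3m\,\E\|A_j-K_j\|^2 .
\]
Take $F=\nabla^jf$ for $j=1,\ldots,L-1$ in turn. For every bounded $f$, we obtain
\begin{equation}\label{eq:expansion}
\E\langle p_s,\nabla f(\xi)\rangle=\sum_{j=1}^{L-1}\langle K_j,\E\nabla^jf(\xi)\rangle+\E\langle A_L,\nabla^Lf(\xi)\rangle,
\qquad \E\|A_L\|^2\le\kappa(3m)^{L-1}.
\end{equation}

\paragraph{Step 4: moving along the path.}
We may assume that $n\le m$, since otherwise the asserted bound exceeds one. First let the sample size be Poisson with mean $2n$. A sample from \eqref{eq:pooled} is then a sum $\xi_0+\zeta$, with $\zeta:=\xi_1+\cdots+\xi_k$, of independent processes. Here $\xi_0$ is Poisson with intensity $2n(1-\sum_ia_i)P_0$. This intensity is at least $nP_0$ and is constant along the path. Given $s_i$, the process $\xi_i$ is Poisson with intensity $2na_ip_{s_i}P_0$.

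Let $\varphi$ be a test with values in $[0,1]$. For a fixed configuration $x$, put $f(x):=\E\varphi(x+\xi_0)$. Applying \eqref{eq:P3} to $\xi_0$ gives
\begin{equation}\label{eq:smooth}
\|\nabla^Lf(x)\|^2\le L!/(4n^L)\quad\text{for every }x .
\end{equation}
Hold $f$ fixed and define $\Phi(a):=\E f(\zeta)$, which is the rejection probability along the path. By \eqref{eq:P1}, $\partial\Phi/\partial a_i=2n\,\E\langle p_{s_i},\nabla f(\zeta)\rangle$.

The pair $(s_i,\xi_i)$ can be generated from $(s,\xi)$ by keeping each point independently with probability $r_i:=2na_i/m\le n/m$. Let $f_i(x)$ be the expectation of $f$ at the sum of $\sum_{l\ne i}\xi_l$ and an independent $r_i$-thinning of $x$, where $l$ ranges over $1,\ldots,k$. An added point matters only if it is kept. Thus $\nabla^jf_i(x)$ is $r_i^j$ times the expectation of $\nabla^jf$ at the same sum. Apply \eqref{eq:expansion} to $f_i$, divide by $r_i$ and use \eqref{eq:smooth}. This yields
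\[
\frac{\partial\Phi}{\partial a_i}=2n\sum_{j=1}^{L-1}r_i^{j-1}\langle K_j,\E\nabla^jf(\zeta)\rangle+2nr_i^{L-1}e_i,
\qquad e_i^2\le\frac{\kappa(3m)^{L-1}L!}{4n^L}.
\]
If $r_i=0$, the formula holds directly, because $s_i$ is then independent of $\zeta$.

The inner products in this formula do not depend on $i$. Moreover, $\sum_ia_i'a_i^{j-1}=0$ for $j<L$, since the power sums are constant. All terms except the remainders therefore cancel in $\sum_ia_i'\,\partial\Phi/\partial a_i$. Integrating along the path gives
\[
|\Phi\{a(1)\}-\Phi\{a(0)\}|\le(n\kappa\,L!)^{1/2}(3n/m)^{(L-1)/2}
\le(h/24)^{1/2}(24Ln\kappa/h)^{L/2}.
\]

\paragraph{Step 5: a fixed sample size.}
The last display bounds the total variation distance between the Poissonized mixtures. The sample size has the same law under both and is independent of $s_1,\ldots,s_k$. That distance is therefore the Poisson average of $\TV(M^{l}_{a(0)},M^{l}_{a(1)})$ over $l$. The latter is nondecreasing in $l$, and a Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. Passing to sample size $n$ thus costs a factor of at most $2<24^{1/2}$. \qed

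\subsection{Proof of Theorem~\ref{th:upper}}

By maximality, each $d\in\cD$ has some $d'\in\cN$ with $\|d-d'\|^2\le3\lambda/2$. For deterministic rules, $|\mu(d)-\mu(d')|\le2\|d-d'\|^2\le3\lambda$. Given $\cU$, the bias of $\hat\mu(d)$ is at most $2s_N$, by Assumption~\ref{ass:basic}. Lemma~\ref{lem:chain}, with $B=Y/\hat\pi_T(\X)$ and $y=1$, now gives
\[
\E\Big\{\max_{d\in\cN}|\hat\mu(d)-\mu(d)|\ \Big|\ \cU\Big\}\le C\bar\rho_n+2s_N .
\]
Both the estimation error and the regret are at most $3\lambda$ plus twice this maximum. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Under $P_0$, let $(T,\X)$ have the given law and let $Y$ be an independent random sign. For $0<\eta\le1/2$ and a rule $d$, define the density
\begin{equation}\label{eq:pd}
p_d:=1+\eta\,Y(2T-1)\{2d(\X)-1\}.
\end{equation}
Every mixture of these densities and $1$ has the given marginal. It is the observed law of a member of $\cP$, obtained by drawing the potential outcomes independently of $T$ given $\X$.

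\paragraph{The parametric term.}
Take any $d\in\cD$ and $\eta=1/(2n^{1/2})$. Then $\mu^*=0$ under $P_0$ and $\mu^*=\eta$ under $p_dP_0$, and $d$ is globally optimal in both cases. The divergence between the two $n$-samples is at most $n\eta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence every estimator errs by at least $\eta/2$ with probability at least $1/4$ under one of the two laws. This proves the theorem if $\rho_{n,L}\le6n^{-1/2}$.

\paragraph{Two priors.}
Otherwise, take $(\delta,d_0,\cS,h)$ from Lemma~\ref{lem:local}, and leave $\eta$ to be chosen below. The family $\{p_d:d\in\cS\}$ satisfies the conditions of Theorem~\ref{th:pool}, with $p_*=p_{d_0}$ and $\kappa=16\eta^2\delta^2$. Draw $d_1,\ldots,d_L$ independently from the resulting prior $\Lambda$, and pool with the weights $a=a(u)$ of Lemma~\ref{lem:weights}. Under the pooled law,
\[
\E\{Y(t)\mid\X\}=\eta(2t-1)\sum_{i=1}^La_i\{2d_i(\X)-1\}.
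\]
Since $a_L>\sum_{i<L}a_i$ and the rules are deterministic, the sum has the sign of $2d_L(\X)-1$ everywhere. Thus $d_L$ is globally optimal. With $A:=\sum_ia_i$, which does not depend on $u$,
\[
\mu^*=\mu(d_L)=\eta A-2\eta\sum_{i<L}a_i\|d_i-d_L\|^2 .
\]

All distances in $\cS$ are at most $4\delta$, so $\mu^*$ lies in the interval $\mathcal J:=[\eta A-4\eta\delta^2,\eta A]$. Two independent draws from $\Lambda$ differ with probability at least $1/4$. Hence $\bar\delta:=\E\|d_1-d_L\|^2\ge\delta^2/4$. The prior mean of $\mu^*$ is $\eta A-2\eta\bar\delta\{A-a_L(u)\}$, and its values at $u=0$ and $u=1$ differ by at least
\begin{equation}\label{eq:gap}
\eta\delta^2\gamma/2 .
\end{equation}

\paragraph{The contradiction.}
Put $r:=\eta\delta^2\gamma/16$, and suppose that $\P(|\hat\mu-\mu^*|\ge r)<1/4$ under every pooled law. Choose an odd integer $V\le CL^2$ with $e^{-V/8}\le\gamma/64$. Let $\tilde\mu$ be the median of $V$ copies of $\hat\mu$, computed on disjoint blocks of a sample of size $nV$, and then projected onto $\mathcal J$. By Hoeffding's inequality, every pooled law satisfies
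\[
\E|\tilde\mu-\mu^*|\le r+4\eta\delta^2e^{-V/8}\le\eta\delta^2\gamma/8 .
\]
Write $t_0:=\TV(M^{nV}_{a(0)},M^{nV}_{a(1)})$. The means of $\tilde\mu$ under the two mixtures differ by at most $4\eta\delta^2t_0$. Comparing with \eqref{eq:gap} gives $t_0\ge\gamma/16$.

Now set
\[
\eta^2:=\min\Big\{\frac14,\ \frac{c\,h^{1-1/L}}{L^5Vn\delta^2}\Big\},\qquad c:=\frac1{384\cdot64^2}.
\]
Theorem~\ref{th:pool} yields
\[
t_0\le h^{1/2}(384LVn\eta^2\delta^2/h)^{L/2}\le(64L^2)^{-L}\le\gamma/64,
\]
a contradiction. Some pooled law therefore has $\P(|\hat\mu-\mu^*|\ge r)\ge1/4$. Finally, since $L^5V\le C^L$,
\[
r\ge(CL)^{-2L}\min\{\delta^2,\delta(h^{1-1/L}/n)^{1/2}\},
\]
and Lemma~\ref{lem:local} completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:boundary}}

Replacing $H(\varepsilon)$ by $\min\{H(\varepsilon),n\}$ does not change \eqref{eq:rho}. Hence $\rho_{n,L}\ge n^{-1/(2L)}\rho_n$. Theorem~\ref{th:lower} with $L=1+\lceil(\log n/\log\log n)^{1/2}\rceil$ gives the lower bound on $R_n$. Theorem~\ref{th:upper} with $\lambda=16\rho_n$ gives $\max(R_n,G_n)\le C\bar\rho_n$.

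A rule learned from $n$ observations can be evaluated by inverse probability weighting on $n$ others. Thus $R_{2n}\le G_n+Cn^{-1/2}$. Since $\rho_{2n}\ge\rho_n/2^{1/2}$, this proves the lower bound on $n^{-1/2}+G_n$ and completes Corollary~\ref{cor:rate}.

For Corollary~\ref{cor:boundary}(i), a finite entropy integral bounds both $\sup_\varepsilon\varepsilon H(\varepsilon)^{1/2}$ and $\sum_j2^{-j}H(2^{-j})^{1/2}$. Hence $\bar\rho_n=O(n^{-1/2})$.

Next let $\beta\ge2$. If $H(\varepsilon)=O(\varepsilon^{-\beta})$, then \eqref{eq:rho} gives $\rho_n=O(n^{-2/(2+\beta)})$. If $H(\varepsilon)\ge\varepsilon^{-\beta}$ at some $\varepsilon$, then $\rho_n\ge\varepsilon^2$ for all $n\le\varepsilon^{-2-\beta}$. These two facts, the bound $\rho_n\ge n^{-1/2}$ and Corollary~\ref{cor:rate} give (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{th:quantile}}

(i) Let $F_d$ be the distribution function of $Y\{d(\X)\}$. We have $\sup_y|F_d-F_{d'}|\le\|d-d'\|^2$. The density condition then gives
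\[
|\theta(d)-\theta(d')|\le\|d-d'\|^2/c_1,\qquad
|\hat\theta(d)-\theta(d)|\le\sup_y|\hat F_d(y)-F_d(y)|/c_1 .
\]
The conditional bias of $\hat F_d(y)$ is at most $2s_N$. Apply Lemma~\ref{lem:chain} with $B=1/\hat\pi_T(\X)$, and conclude as in the proof of Theorem~\ref{th:upper}.

(ii) Take any of the binary-outcome laws in Theorem~\ref{th:lower}, and multiply the outcomes by an independent uniform variable on $(0,1)$. If $v=\mu(d)\in[-1/2,1/2]$ is the original mean of a rule, its new outcome has density $(1-v)/2$ on $(-1,0)$ and $(1+v)/2$ on $(0,1)$. The new law belongs to $\cQ$, and $\theta(d)=\Gamma(v)$, where
\[
\Gamma(v):=\begin{cases}-1+2\tau/(1-v),&\tau\le(1-v)/2,\\ 1-2(1-\tau)/(1+v),&\tau>(1-v)/2.\end{cases}
\]
On $[-1/2,1/2]$, the function $\Gamma$ is continuous with slope at least $(8/9)\min(\tau,1-\tau)$. Thus optimal rules are preserved and $\theta^*=\Gamma(\mu^*)$. Given an estimator of $\theta^*$, run it on the transformed data, project onto the range of $\Gamma$, and apply $\Gamma^{-1}$. This estimates $\mu^*$ with error at most a constant times that of $\hat\theta$. Theorem~\ref{th:lower} gives (ii).

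The final statement follows from (i) and (ii) by the proofs of the two corollaries. \qed

\subsection{Proof of Theorem~\ref{th:random}}

(i) The densities $1$ and $1+Y/(2n^{1/2})$ give $R_n\ge cn^{-1/2}$, by the two-point argument above. We may therefore take $(\delta,d_0,\cS,h)$ from Lemma~\ref{lem:local} with $L=2$. Use the densities \eqref{eq:pd}, with $\kappa=16\eta^2\delta^2$, and the prior $\Lambda$ of Theorem~\ref{th:pool}.

Let $\bar d$ and $\bar d'$ be independent averages of $k$ and $k'$ draws from $\Lambda$. Consider the random density
\[
1+\tfrac14(p_{\bar d}-p_{\bar d'})=\tfrac34\big\{1+\tfrac13(p_{\bar d}-1)\big\}+\tfrac14(2-p_{\bar d'}),
\]
and let $M_{k,k'}$ be the marginal law of $nV$ observations from it, where $V$ is an odd constant with $e^{-V/8}\le0.01$. Such a sample is obtained from a sample of the density in braces by replacing each observation, with probability $1/4$, by a draw from $2-p_{\bar d'}$.

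Apply Theorem~\ref{th:pool} with $L=2$, along the segment from $(1/3,0,\ldots,0)$ to $(1,\ldots,1)/(3k)$. By data processing, $\TV(M_{1,1},M_{k,1})\le Cn\eta^2\delta^2/h^{1/2}$. Changing the sign of $Y$ exchanges the two averages, so the same bound holds for $\TV(M_{k,1},M_{k,k})$. With
\[
\eta^2:=\min\{1/4,\ ch^{1/2}/(n\delta^2)\}
\]
and $c$ small, we get $\TV(M_{1,1},M_{k,k})\le0.05$ for every $k$.

Under this density, $\mu(d)=(\eta/2)\E\{(2d-1)(\bar d-\bar d')\}$. If $k=k'\to\infty$, then $\mu^*\to0$ in probability. If $k=k'=1$, the values of $\mu^*$ at $(\bar d,\bar d')$ and at $(\bar d',\bar d)$ sum to at least $\eta\|\bar d-\bar d'\|^2$. By exchangeability, $\mu^*\ge\eta\delta^2/2$ then has prior probability at least $1/8$.

Suppose that some estimator has risk below $\eta\delta^2/32$ throughout $\cP$. By the inequalities of Markov and Hoeffding, the median of $V$ copies errs by at least $\eta\delta^2/8$ with probability at most $0.01$. It exceeds $\eta\delta^2/4$ with probability at least $0.115$ under $M_{1,1}$, and at most $0.02$ under $M_{k,k}$ for large $k$. This contradicts the total variation bound. Hence $R_n\ge\eta\delta^2/32\ge c\rho_{n,2}$.

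(ii) Write $|\cdot|$ for the Euclidean norm. By Hoeffding's inequality, truncation changes each rule by at most $C\exp(-cp^{1/2})$ in $L_2$. The unit ball has a $1/2$-separated subset of size at least $2^p$. This gives the entropy bound and, since $n=p^2$, the bound on $\rho_n$.

Let $S:=(2T-1)Y/\pi_T(\X)$ and $b:=\E(S\X)$. Then
\[
\mu^*=\tfrac12\E\{Y(0)+Y(1)\}+p^{-1/4}|b|+O\{\exp(-cp^{1/2})\}.
\]
The first term is estimated with risk $Cn^{-1/2}$ by inverse probability weighting. For the second, the statistic
\[
U_n:=\{n(n-1)\}^{-1}\sum_{i\ne j}S_iS_j\X_i^{\rm T}\X_j
\]
has mean $|b|^2$ and variance at most $C(|b|^2/n+p/n^2)$, since $S$ is bounded and $\X$ is isotropic. Also,
\[
\big|\max(U_n,0)^{1/2}-|b|\big|\le\min\Big\{\big|U_n-|b|^2\big|/|b|,\ \big|U_n-|b|^2\big|^{1/2}\Big\}.
\]
Use the first bound if $|b|\ge p^{1/4}n^{-1/2}$, and the second otherwise. In either case the expected error is at most $Cp^{1/4}n^{-1/2}$. Multiplying by $p^{-1/4}$ proves that $R_n\le Cn^{-1/2}$. \qed

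\end{document}
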